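# Optimal relaxation of a heat-bath chain for Kostant partitions, and contingency tables with a dominant cell

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heat-bath chain of Dyer and Greenhill is carried over to nonnegative integer flows on the complete acyclic digraph with $n$ vertices. These flows are counted by Kostant's partition function, and can be viewed as staircase-shaped contingency tables. The relaxation time of the chain is shown to be at most $4\binom n3$ for every netflow vector, which is optimal in the worst case up to the factor 4. This gives an almost uniform sampler taking $O(n^5\log n+n^3\log\varepsilon^{-1})$ steps, however large the netflows are. The same method bounds the relaxation time of the $2\times2$ heat-bath chain on $m\times n$ contingency tables by $27\min\{m,n\}\binom m2\binom n2$, provided that the largest row sum and the largest column sum add up to at least the table sum. Tables with arbitrary margins are not covered, and we give an example of the obstruction.

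## 1 Introduction

A *Kostant partition* of a vector $\nu\in\mathbb Z^n$ is a way of writing $\nu$ as a nonnegative integer combination of the vectors $e_i-e_j$ with $i<j$. Equivalently, it is an integer flow with netflow $\nu$ on the complete acyclic digraph. Kostant partitions occur in formulae for weight multiplicities, and they include the Tesler matrices (see [1, 11, 13]). They are also contingency tables in which a triangle of cells is forced to be zero. We are concerned with sampling them, and ordinary contingency tables, by simple local moves when neither dimension is bounded and the entries may be exponentially large.

Dyer and Greenhill [7] introduced the chain which resamples a random $2\times2$ submatrix of a contingency table. For two rows, $n$ columns and table sum $N$, they used path coupling to bound its mixing time by $\binom n2\log(N\varepsilon^{-1})$. They showed that the same argument, which uses the $\ell_1$ metric, fails for two extensions to more rows, and they raised the possibility of using another metric. Cryan, Dyer, Goldberg, Jerrum and Martin [5] later proved rapid mixing for any fixed number of rows, with a polynomial whose degree grows with that number. Cryan, Dyer and Randall [6] treated integer flows with sufficiently large capacities.

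Polynomial-time algorithms are now known in general. Two recent preprints give an exact sampler for tables with arbitrary margins [15] and an approximation scheme for counting cell-bounded tables [16], a class which contains Kostant partitions. Related results were obtained by Chen and Liu [4]. Our interest is in how fast the plain local chain is. For 0-1 tables this was settled by Fu, Qin and Wang [8], who showed that the worst-case relaxation time of the swap chain is exactly $\binom m2\binom n2$. They name nonnegative integer tables as the next target.

We prove two results for unbounded integer entries.

- For Kostant partitions, the chain which resamples the flow around a random triangle has relaxation time at most $4\binom n3$ for every $\nu$. For $\nu=e_1-e_n$ the relaxation time equals $\binom n3$ (Theorem 4.1). We know of no earlier analysis of this chain.
- For $m\times n$ contingency tables with row sums $r_i$ and column sums $s_j$ satisfying $\max r_i+\max s_j\ge N$, the $2\times2$ heat-bath chain has relaxation time $O(m^2n^2\min\{m,n\})$ (Theorem 5.1). For these margins the bound also holds for both extensions proposed in [7], and it is optimal in the worst case up to a factor $O(\min\{m,n\})$.

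The tables in the second result are $b$-matchings of a complete bipartite graph in which edges may be repeated. When edges cannot be repeated, Chen, Chen and Zhang [3] obtained relaxation time $O(b|E|)$ for single-edge updates on every simple graph. Our bound does not depend on the size of the margins.

The proofs change the metric from $\ell_1$ to $\ell_2$. For real-valued flows the natural coupling contracts the Euclidean distance, as in the work of Oliveira [14] on Kac's walk and of Smith [18] on narrow real matrices. For integer flows we replace couplings by electrical currents on a graph of flows with one defect. Such graphs are familiar from near-perfect matchings [10] and the worm algorithm [17]. The overall argument is of Bochner type (compare [2]), and the summation over triangles follows Garland [9]. The new ingredient is an exact identity for the energy of a current after a move involving three cells.

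The paper is organised as follows. Section 2 recalls some facts about relaxation times and currents, and proves the criterion that we use. Section 3 sets up notation for flows and treats the real-valued case. The chain for Kostant partitions is analysed in Section 4. Section 5 deals with contingency tables, first with a dominant cell and then without one.

## 2 Relaxation times and currents

For real functions on a finite set we write $\langle f,g\rangle=\sum_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$.

Every chain in this paper has the following form. For each $t$ in a finite index set $\mathcal T$, the state space $\Omega$ is partitioned into sets called *$t$-fibres*. A step chooses $t$ uniformly and moves to a uniform element of the $t$-fibre containing the current state. Let $E_t$ be the orthogonal projection which averages a function over each $t$-fibre, and let

$$H=\sum_{t\in\mathcal T}(I-E_t).$$

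The transition matrix is $I-H/|\mathcal T|$. It is symmetric and has nonnegative eigenvalues. The *relaxation time* $\tau_{\rm rel}$ is the reciprocal of its spectral gap. So if $\lambda>0$ and $\langle f,Hf\rangle\ge\lambda\|f\|^2$ for all $f$ with sum zero, then the chain is ergodic, its stationary distribution is uniform, and $\tau_{\rm rel}\le|\mathcal T|/\lambda$.

Suppose that the initial state is uniform on $S\subseteq\Omega$. By the standard $\ell_2$ bound (see [12]), the total variation distance from uniformity is at most $\varepsilon$ once the number of steps is at least

$$\tau_{\rm rel}\left(\tfrac12\log(|\Omega|/|S|)+\log\varepsilon^{-1}\right).\tag{1}$$

Taking $|S|=1$ bounds the mixing time.

Now let $W$ be a finite connected graph whose node set contains $\Omega$. A *current* assigns a real number $w(x,y)=-w(y,x)$ to each ordered pair of adjacent nodes. Inner products of currents are sums over edges, with each edge counted once. For a current $w$ and a function $F$ on $W$, put

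$$\operatorname{div}w(x)=\sum_{y\sim x}w(x,y),\qquad \nabla F(x,y)=F(x)-F(y).$$

Then $\langle\nabla F,w\rangle=\langle F,\operatorname{div}w\rangle$. Call $w$ *admissible* if $\operatorname{div}w$ vanishes outside $\Omega$. In that case we regard $\operatorname{div}w$ as a function on $\Omega$.

Each function $f$ on $\Omega$ has a unique extension $\hat f$ to $W$ which minimises $\|\nabla\hat f\|$, and $\nabla\hat f$ is admissible. Define $\Lambda f=\operatorname{div}\nabla\hat f$. Since $\langle f,\Lambda g\rangle=\langle\nabla\hat f,\nabla\hat g\rangle$, the operator $\Lambda$ is symmetric, and its kernel consists of the constants. Moreover

$$\langle f,\Lambda f\rangle\le\|\nabla F\|^2\quad\text{for every extension $F$ of $f$.}\tag{2}$$

The next theorem takes the place of the path coupling theorem.

**Theorem 2.1** *Suppose that for each admissible current $w$ there are admissible currents $w^t$, $t\in\mathcal T$, such that $\operatorname{div}w^t=E_t\operatorname{div}w$ and*

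$$\sum_{t\in\mathcal T}\left(\|w\|^2-\|w^t\|^2+\|w-w^t\|^2\right)\ \ge\ \alpha\|w\|^2-\beta\|\operatorname{div}w\|^2.\tag{3}$$

*Then every function $f$ on $\Omega$ with sum zero satisfies*

$$2\langle f,Hf\rangle+\beta\langle f,\Lambda f\rangle\ge\alpha\|f\|^2 .$$

**Proof.** The symmetric operator $2H+\beta\Lambda$ preserves the functions with sum zero. Let $f\neq0$ be an eigenfunction in this space, with eigenvalue $\mu$. We must show that $\mu\ge\alpha$.

Choose $g$ with $\Lambda g=f$, and let $w=\nabla\hat g$. Then $w$ is admissible and $\operatorname{div}w=f$, so $w\ne0$. We have

$$\|w\|^2=\langle g,f\rangle,\qquad \langle w,w-w^t\rangle=\langle g,(I-E_t)f\rangle,\qquad \|f\|^2=\langle g,\Lambda f\rangle .$$

The summand in (3) equals $2\langle w,w-w^t\rangle$. Hence

$$\alpha\|w\|^2\le\langle g,(2H+\beta\Lambda)f\rangle=\mu\langle g,f\rangle=\mu\|w\|^2,$$

as required. □

## 3 Integer flows

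Let $G$ be a simple digraph on a linearly ordered vertex set, with every arc directed from its smaller to its larger end. Write $\mathbf 1_{ij}$ for the unit vector of the arc $(i,j)$. The *netflow* of a vector $x$ indexed by the arcs is $\sum x_{ij}(e_i-e_j)$. Let $\Omega(\nu)$ be the set of nonnegative integer vectors with netflow $\nu$. This set is finite because $G$ is acyclic.

A *triangle* is a triple $t=(i,j,k)$ of pairwise adjacent vertices with $i<j<k$. The vector

$$c_t=\mathbf 1_{ik}-\mathbf 1_{ij}-\mathbf 1_{jk}$$

has netflow zero. The *$t$-fibre* of $x\in\Omega(\nu)$ is the set of elements of $\Omega(\nu)$ which agree with $x$ outside the three arcs of $t$. It equals

$$\{x+\ell c_t:\ \ell\in\mathbb Z,\ -x_{ik}\le \ell\le\min\{x_{ij},x_{jk}\}\},$$

so it can be sampled by choosing one integer uniformly from an interval.

Any numbers $f_0,\dots,f_L$ with mean $\bar f$ satisfy $\sum(f_\ell-f_{\ell-1})^2\le4\sum(f_\ell-\bar f)^2$. Summing over fibres gives

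$$\sum_{x,\;x+c_t\in\Omega(\nu)}\big(f(x+c_t)-f(x)\big)^2\le4\langle f,(I-E_t)f\rangle .\tag{4}$$

For the rest of this section, $G$ is the complete acyclic digraph on $\{1,\dots,n\}$, so $\Omega(\nu)$ is the set of Kostant partitions of $\nu$. The total flow from $\{1,\dots,v\}$ to $\{v+1,\dots,n\}$ is then

$$\kappa_v=\nu_1+\dots+\nu_v .$$

To view a flow as a contingency table (as in [11, 13]), take rows $1,\dots,n-1$ and columns $2,\dots,n$. Put $x_{ij}$ in cell $(i,j)$ for $i<j$, put $\sum_{a<j<b}x_{ab}$ in cell $(j,j)$, and put zero elsewhere. Row $i$ has sum $\kappa_i$ and column $j$ has sum $\kappa_{j-1}$. Resampling the triangle $(i,j,k)$ is exactly the move of [7] on rows $i,j$ and columns $j,k$. Its special feature is that the cell $(j,j)$ never restricts the move, so only three cells matter.

We close the section with the real-valued case. It is not needed later, but it shows why the Euclidean norm is the right one. For real flows, a step chooses a uniform triangle $t=(i,j,k)$ and a uniform $U\in[0,1]$, and adds

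$$\big(U\min\{x_{ij},x_{jk}\}-(1-U)x_{ik}\big)\,c_t .$$

**Proposition 3.1** *Let $n\ge3$, and let $x,y$ be nonnegative real flows with the same netflow. If both are updated using the same $t$ and $U$, then*

$$\mathbf E\|x'-y'\|^2\le\left(1-\binom n3^{-1}\right)\|x-y\|^2 .$$

**Proof.** Let $D=x-y$, and set $D_{ji}=-D_{ij}$. Fix $t=(i,j,k)$ and write $A=D_{ik}$, $B=D_{ji}$ and $B'=D_{kj}$. The update adds $\Delta=-(1-U)A-UC$ to each of $A,B,B'$, where

$$C=\min\{y_{ij},y_{jk}\}-\min\{x_{ij},x_{jk}\}$$

lies between $B$ and $B'$. The expected change in $\|D\|^2$ is therefore

$$\begin{aligned}\mathbf E\big[3\Delta^2+2\Delta(A+B+B')\big]&=A^2+AC+C^2-(A+C)(A+B+B')\\&=(C-B)(C-B')-(AB+BB'+B'A)\\&\le D_{ij}D_{ik}+D_{ji}D_{jk}+D_{ki}D_{kj}.\end{aligned}$$

Since $\sum_uD_{vu}=0$ for each $v$, the sum of the last expression over all triangles is $-\frac12\sum_v\sum_uD_{vu}^2=-\|D\|^2$. □

## 4 A Markov chain for Kostant partitions

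Let $n\ge3$, and let $\mathcal M(\nu)$ be the Markov chain on the Kostant partitions of $\nu$ with the following transitions. From the state $x$:

(i) choose $t=(i,j,k)$ with $1\le i<j<k\le n$ uniformly at random;

(ii) choose an integer $\ell$ with $-x_{ik}\le\ell\le\min\{x_{ij},x_{jk}\}$ uniformly at random, and move to $x+\ell c_t$.

The analysis rests on the following identity.

**Lemma 4.1** *Let $M\ge0$ with $M\not\equiv2\pmod3$. Let $g_0,\dots,g_{M+1}$ be real numbers with $g_0=g_{M+1}=0$, such that $g_{h+1}-g_h$ depends only on $h$ modulo 3. Then*

$$\sum_{h=0}^Mg_hg_{h+1}=0 .$$

**Proof.** This is clear for $M\le1$. Otherwise extend the sequence to all integers $h$, keeping the increments periodic. Then $g_{h+3}=g_h+\delta$ for a constant $\delta$, and

$$\delta\,g_hg_{h+1}=g_hg_{h+1}g_{h+2}-g_{h-1}g_hg_{h+1}.$$

Summed over $0\le h\le M$, the right side telescopes to zero. This settles the case $\delta\ne0$. If $\delta=0$ then $g$ has period 3 and vanishes on the residue classes of $0$ and $M+1$. These classes are distinct, so every product $g_hg_{h+1}$ is zero. □

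We now construct the graph $W$. Here $G$ may be any digraph as in Section 3, since the construction is used again in Section 5. Fix a vertex $\rho$ of $G$, called the *root*. For each vertex $v$ let

$$\Omega_v=\Omega(\nu-e_\rho+e_v).$$

The nodes of $W$ are the elements of these disjoint sets, and the state space is $\Omega=\Omega_\rho$.

Let $x\in\Omega_v$, and let $u$ be adjacent to $v$ in $G$. Define

$$x^u=\begin{cases}x-\mathbf 1_{vu}&\text{if }v<u,\\ x+\mathbf 1_{uv}&\text{if }u<v.\end{cases}$$

If $x^u$ is nonnegative then $x^u\in\Omega_u$ and $(x^u)^v=x$. In this case we join $x$ to $x^u$ by an edge with *label* $uv$.

For a current $w$, write $w_u(x)=w(x,x^u)$ if this edge exists, and $w_u(x)=0$ otherwise. Thus

$$\operatorname{div}w(x)=\sum_uw_u(x),\qquad\|w\|^2=\frac12\sum_x\sum_uw_u(x)^2 .\tag{5}$$

Let $\|w\|_{uv}$ denote the norm of $w$ restricted to the edges with label $uv$. Each $\Omega_v$ is partitioned into $t$-fibres, so $E_t$ acts on functions on all of $W$. For a triangle $t=(i,j,k)$, put

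$$B_t(w)=\sum_{x\in\Omega_i}w_j(x)w_k(x)+\sum_{x\in\Omega_j}w_i(x)w_k(x)+\sum_{x\in\Omega_k}w_i(x)w_j(x).$$

**Lemma 4.2** *For every current $w$ on $W$ and every triangle $t=(i,j,k)$, there is a current $w^t$ such that*

(a) $\operatorname{div}w^t=E_t\operatorname{div}w$ *on $W$,*

(b) $\|w^t\|^2\le\|w\|^2+B_t(w)$,

(c) $\|w^t\|_{ik}\le2\|w^t\|_{ij}$.

*In particular, $w^t$ is admissible whenever $w$ is.*

**Proof.** First consider a label $uv$ which is not an arc of $t$. The map $x\mapsto x^u$ changes one coordinate, and this coordinate is constant on each $t$-fibre. So a $t$-fibre of $\Omega_v$ either meets no edge with label $uv$, or is matched by these edges with a whole $t$-fibre of $\Omega_u$. We may therefore define $w^t$ on these edges by $w^t_u=E_tw_u$. Averaging does not increase a sum of squares, so $\|w^t\|_{uv}\le\|w\|_{uv}$.

It remains to consider the edges with labels $ij$, $jk$ and $ik$. Fix all coordinates outside $t$, and describe a vector by the triple $(x_{ij},x_{jk},x_{ik})$. If we ignore nonnegativity, the integer vectors with the netflow of $\Omega_i$, $\Omega_j$ or $\Omega_k$ form one doubly infinite path. Its steps repeat the following cycle:

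- decrease $x_{ij}$, passing from $\Omega_i$ to $\Omega_j$;
- decrease $x_{jk}$, passing from $\Omega_j$ to $\Omega_k$;
- increase $x_{ik}$, passing from $\Omega_k$ to $\Omega_i$.

Each coordinate is monotone along this path. So its nonnegative points, if there are any, form a finite subpath $z_0,\dots,z_M$. Only the constraint $x_{ik}\ge0$ can block a backward step. Hence $z_0=(a,b,0)\in\Omega_i$ for some $a,b\ge0$, and

$$z_{3\ell}=(a-\ell,\,b-\ell,\,\ell),\quad z_{3\ell+1}=(a-\ell-1,\,b-\ell,\,\ell),\quad z_{3\ell+2}=(a-\ell-1,\,b-\ell-1,\,\ell).$$

Let $L=\min\{a,b\}$. Then $M=3L$ if $a\le b$, and $M=3L+1$ if $a>b$. In both cases $M\not\equiv2\pmod 3$.

These subpaths partition $\Omega_i\cup\Omega_j\cup\Omega_k$, and they contain all edges with the three labels. Within a subpath, the $t$-fibres are the residue classes of the index modulo 3.

On one subpath let $f_h=w(z_{h-1},z_h)$ for $1\le h\le M$, and let $f_0=f_{M+1}=0$. Its edges contribute $d_h=f_{h+1}-f_h$ to the divergence at $z_h$. Its nodes contribute $-\sum_hf_hf_{h+1}$ to $B_t(w)$.

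Let $\bar d_h$ be the mean of $d$ over the fibre of $z_h$, and put $g_h=\bar d_0+\dots+\bar d_{h-1}$. Then $g_0=0$, and $g_{M+1}=\sum_hd_h=0$. Define

$$w^t(z_{h-1},z_h)=g_h\qquad(1\le h\le M).$$

The contribution to the divergence at $z_h$ is now $\bar d_h$. Together with the first paragraph, this proves (a).

The sequence $g$ satisfies the hypotheses of Lemma 4.1. Therefore

$$\sum_hg_h^2=\frac12\sum_h(g_{h+1}-g_h)^2=\frac12\sum_h\bar d_h^{\,2}\le\frac12\sum_hd_h^2=\sum_hf_h^2-\sum_hf_hf_{h+1}.$$

Summing over subpaths, and adding the edges with other labels, proves (b).

For (c), we need only consider subpaths with $L\ge1$, since the others have no edge with label $ik$. Let $\delta=g_3$. The edges with label $ik$ carry the values $g_{3\ell}=\ell\delta$ for $1\le\ell\le L$. The edges with label $ij$ carry the values $g_{3\ell+1}=g_1+\ell\delta$ for $0\le\ell\le L$. (If $M=3L$ then the last of these edges is absent, but its value is $g_{M+1}=0$.) Now

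$$\sum_{\ell=0}^L(g_1+\ell\delta)^2\ge\delta^2\,\frac{L(L+1)(L+2)}{12}\ge\frac14\sum_{\ell=1}^L(\ell\delta)^2,$$

and summing over subpaths proves (c). □

We can now bound the relaxation time of $\mathcal M(\nu)$.

**Theorem 4.1** *Let $n\ge3$, and let $\nu\in\mathbb Z^n$ have at least two Kostant partitions. Then $\mathcal M(\nu)$ is ergodic with uniform stationary distribution, and*

$$\tau_{\rm rel}\le4\binom n3 .$$

*If $\nu=e_1-e_n$ then $\tau_{\rm rel}=\binom n3$.*

**Proof.** We show by induction on $n$ that $\langle f,Hf\rangle\ge\frac14\|f\|^2$ for every $f$ on $\Omega=\Omega(\nu)$ with sum zero. This is vacuous when $|\Omega|\le1$, and in particular when $n\le2$.

Suppose first that $\kappa_v=0$ for some $v<n$. Then $\Omega$ is the product of the sets of flows on $\{1,\dots,v\}$ and on $\{v+1,\dots,n\}$. A triangle meeting both parts has only one-point fibres. Hence $H=H'\otimes I+I\otimes H''$, where $H'$ and $H''$ are the operators of the two parts, and the claim follows by induction.

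From now on assume that $\kappa_v\ge1$ for all $v<n$, and take the root $\rho=1$.

*The graph $W$ is connected.* Every node of $\Omega_v$ with $v>1$ has a neighbour in $\Omega$, obtained by adding $\mathbf 1_{1v}$. Also, any two elements of $\Omega$ are linked by steps $\pm c_t$ within $\Omega$. Indeed, whenever $x_{ik}>0$ with $k\ge i+2$, we may subtract $c_{(i,i+1,k)}$. This increases the sum of the coordinates, so the process stops, and it stops at the unique flow supported on the arcs $(v,v+1)$.

It therefore suffices to connect $x$ to $x+c_t$ in $W$ when both lie in $\Omega$. Call a path in $G$ *usable* if every arc that it traverses forwards carries positive flow in $x$. The vertices reachable from 1 by usable paths form an initial segment. No flow leaves this segment, so it contains every vertex.

Take a simple usable path from 1 to a vertex of $t$, stopped at the first vertex $v$ of $t$ that it meets. It contains no arc of $t$. Following its labels in $W$ takes $x$ and $x+c_t$ to two nodes in the same $t$-fibre of $\Omega_v$. These two nodes lie on a common subpath from the proof of Lemma 4.2.

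*Applying Theorem 2.1.* Since $G$ is complete, any vertex forms a triangle with any two others. So (5) gives

$$\sum_tB_t(w)=\sum_x\sum_{u<u'}w_u(x)w_{u'}(x)=\frac12\|\operatorname{div}w\|^2-\|w\|^2 .$$

By Lemma 4.2(a) and (b), the hypotheses of Theorem 2.1 hold with $\alpha=1$ and $\beta=\frac12$. Thus

$$2\langle f,Hf\rangle+\tfrac12\langle f,\Lambda f\rangle\ge\|f\|^2 .\tag{6}$$

*Bounding $\Lambda$.* Extend $f$ to $W$ by setting $F(y)=f(y+\mathbf 1_{1v})$ for $y\in\Omega_v$ with $v>1$. Then $\nabla F$ vanishes on all edges with a label $1v$.

An edge with label $jk$, where $1<j<k$, joins some $y\in\Omega_k$ to $y+\mathbf 1_{jk}\in\Omega_j$. Put $x=y+\mathbf 1_{jk}+\mathbf 1_{1j}$. The values of $F$ at the two ends are $f(x+c_{(1,j,k)})$ and $f(x)$, and distinct edges with this label give distinct $x$. By (2) and (4),

$$\langle f,\Lambda f\rangle\le\|\nabla F\|^2\le4\langle f,Hf\rangle .$$

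Substituting in (6) gives $4\langle f,Hf\rangle\ge\|f\|^2$, which proves the upper bound.

Finally let $\nu=e_1-e_n$. A flow is then a path from 1 to $n$, determined by the subset of $\{2,\dots,n-1\}$ that it visits. For each interior vertex $j$, exactly one triangle with middle vertex $j$ has a nontrivial fibre at the current state. Resampling it includes $j$ with probability $\frac12$. So $H$ is the sum of $n-2$ commuting projections, one for each coordinate of a cube, and its least positive eigenvalue is 1. □

A suitable initial state removes all dependence on the size of $\nu$ from the number of steps.

**Corollary 4.1** *Let $\nu$ be as in Theorem 4.1, and let $N=\max_v\kappa_v$. The mixing time of $\mathcal M(\nu)$ is $O(n^5\log(N+1)+n^3\log\varepsilon^{-1})$. From an initial state generated with $O(n^3)$ arithmetic operations and uniform random choices, the chain is within distance $\varepsilon$ of uniformity once the number of steps is at least*

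$$4\binom n3\left(\tfrac12n^2\log n+\log\varepsilon^{-1}\right).$$

**Proof.** A flow is determined by its values on the *long* arcs $(i,k)$, those with $k\ge i+2$. This is because $x_{v,v+1}$ equals $\kappa_v$ minus the flow on the long arcs with $i\le v<k$. There are fewer than $n^2/2$ long arcs, and each satisfies

$$x_{ik}\le\mu_{ik}:=\min_{i\le v<k}\kappa_v .$$

So $|\Omega|\le\prod(\mu_{ik}+1)$, and the first statement follows from (1).

For the second, choose the flow on each long arc independently and uniformly from $\{0,\dots,\lfloor\mu_{ik}/n^2\rfloor\}$. Every resulting value $x_{v,v+1}$ is nonnegative. The initial state is thus uniform on a set $S\subseteq\Omega$ with $|\Omega|/|S|\le(n^2)^{n^2/2}$. Now apply (1). □

## 5 Extensions to contingency tables

Let $m,n\ge2$. Let $\Sigma_{r,s}$ be the set of $m\times n$ nonnegative integer matrices with positive row sums $r_1,\dots,r_m$, positive column sums $s_1,\dots,s_n$ and table sum $N$.

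The *$2\times2$ heat-bath chain* chooses two rows and two columns uniformly, and resamples the corresponding submatrix uniformly subject to its margins. Write $H_\square$ for its operator $\sum(I-E_t)$, where $t$ now ranges over all $\binom m2\binom n2$ submatrices. (This chain is described as reducible in [7, Section 5], but the two tables displayed there are two moves apart. It is the chain analysed in [5].)

### 5.1 Tables with a dominant cell

Suppose that $r_1+s_1\ge N$. Every table satisfies

$$X_{11}=r_1+s_1-N+\sum_{i,j\ge2}X_{ij},\tag{7}$$

so the constraint $X_{11}\ge0$ follows from the others. A move which includes this cell is again restricted by only three cells.

**Theorem 5.1** *If $\max_ir_i+\max_js_j\ge N$, then the $2\times2$ heat-bath chain on $\Sigma_{r,s}$ has relaxation time*

$$\tau_{\rm rel}\le27\min\{m,n\}\binom m2\binom n2 .$$

**Proof.** By transposing and relabelling, we may assume that $n\le m$ and $r_1+s_1\ge N$.

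Let $G$ have a vertex for each row $i\ge2$, followed by a root $\rho$, followed by a vertex for each column $j\ge2$. In this proof $i$ always denotes a row vertex and $j$ a column vertex. The arcs of $G$ are $(i,j)$, $(i,\rho)$ and $(\rho,j)$, carrying $X_{ij}$, $X_{i1}$ and $X_{1j}$ respectively. The netflow is $r_i$ at $i$, $-s_j$ at $j$, and $r_1-s_1$ at $\rho$.

By (7), this identifies $\Sigma_{r,s}$ with $\Omega=\Omega(\nu)$. The triangles of $G$ are the triples $(i,\rho,j)$. Resampling such a triangle is the heat-bath move on rows $1,i$ and columns $1,j$. So the operator $H$ of the triangles satisfies $\langle f,Hf\rangle\le\langle f,H_\square f\rangle$.

*The graph $W$ is connected.* Steps $-c_t$ take any element of $\Omega$ to the one with all $x_{ij}=0$. Each such step can be made along a path in $W$, because every triangle contains $\rho$. Every node of $\Omega_j$ has a neighbour in $\Omega$. In a node of $\Omega_i$, the arcs leaving $i$ carry $r_i+1$ units in total, so this node has a neighbour in $\Omega$ or in some $\Omega_j$.

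*Applying Theorem 2.1.* Let $w$ be admissible, take $w^t$ from Lemma 4.2, and put

$$R=\sum_i\|w\|_{i\rho}^2+\sum_j\|w\|_{\rho j}^2,\qquad Q=\sum_t\|w-w^t\|^2 .$$

A node $x\notin\Omega$ contributes $w_\rho(x)\sum_{u\neq\rho}w_u(x)$ to $\sum_tB_t(w)$. This equals $-w_\rho(x)^2$, because the divergence at $x$ is zero. A node $x\in\Omega$ contributes

$$\Big(\sum_iw_i(x)\Big)\Big(\sum_jw_j(x)\Big)\le\tfrac14\big(\operatorname{div}w(x)\big)^2 .$$

Hence $\sum_tB_t(w)\le-R+\frac14\|\operatorname{div}w\|^2$. By Lemma 4.2(b), the left side of (3) is at least $R+Q-\frac14\|\operatorname{div}w\|^2$.

For $t=(i,\rho,j)$, Lemma 4.2(c) and the triangle inequality give

$$\|w\|_{ij}\le\|w-w^t\|_{ij}+2\|w-w^t\|_{i\rho}+2\|w\|_{i\rho}.$$

By the Cauchy–Schwarz inequality, $\|w\|_{ij}^2\le9\big(\|w-w^t\|^2+\|w\|_{i\rho}^2\big)$. Summing over $i$ and $j$,

$$\|w\|^2\le R+9Q+9(n-1)R\le9n(R+Q).$$

So Theorem 2.1 applies with $\alpha=1/(9n)$ and $\beta=\frac14$. Every $f$ with sum zero therefore satisfies

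$$2\langle f,Hf\rangle+\tfrac14\langle f,\Lambda f\rangle\ge\frac{\|f\|^2}{9n}.\tag{8}$$

*Bounding $\Lambda$.* For $y\in\Omega_j$ let $F(y)=f(y+\mathbf 1_{\rho j})$. Then $\nabla F$ vanishes on the edges with label $\rho j$.

Now let $z\in\Omega_i$. At each neighbour of $z$, the value of $F$ is the value of $f$ at an associated table. This table is $z-\mathbf 1_{i\rho}$ for the edge with label $i\rho$, and $z-\mathbf 1_{ij}+\mathbf 1_{\rho j}$ for the edge with label $ij$. Choose any one neighbour, and let $F(z)$ equal its value.

Any two tables associated with $z$ differ by a unit move in a $2\times2$ submatrix on rows 1 and $i$. Such a pair determines $i$. It also determines $z$, since row $i$ of $z$ is the entrywise maximum of row $i$ in the two tables. So each pair of tables occurs at most once in $\|\nabla F\|^2$. Inequality (4) holds equally for $2\times2$ moves, and with (2) it gives

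$$\langle f,\Lambda f\rangle\le4\langle f,H_\square f\rangle .$$

Substituting in (8), we obtain $3\langle f,H_\square f\rangle\ge\|f\|^2/(9n)$, as required. □

Since $|\Sigma_{r,s}|\le(N+1)^{mn}$, it follows from (1) that the mixing time for these margins is polynomial in $m$, $n$, $\log N$ and $\log\varepsilon^{-1}$.

The two chains of [7, Section 5] resample two whole rows, or three whole columns of a three-rowed table. If a block contains a $2\times2$ submatrix $t$, then its averaging operator $E$ satisfies $\langle f,(I-E)f\rangle\ge\langle f,(I-E_t)f\rangle$. A uniform submatrix of a uniform block is a uniform submatrix of the table. Hence both chains satisfy the bound of Theorem 5.1 under the same hypothesis.

The factor $\binom m2\binom n2$ is necessary. Take $r_2=s_2=K$, take $r_i=s_j=1$ for $i,j\ge3$, and choose $r_1,s_1$ so that $r_1+s_1\ge N$. Let $f$ be $X_{22}$ minus its mean. Every move other than the one on the first two rows and columns changes $f$ by at most 1, while the variance of $f$ tends to infinity with $K$. So $\langle f,H_\square f\rangle\le(1+o(1))\|f\|^2$ as $K\to\infty$, and $\tau_{\rm rel}\ge(1-o(1))\binom m2\binom n2$.

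### 5.2 Tables with arbitrary margins

Without a dominant cell, any of the four cells of a submatrix may restrict a move. The paths in Lemma 4.2 then have period four, and the telescoping in Lemma 4.1 yields a cubic identity instead of a quadratic one. The difficulty is already visible for real-valued tables, where the analogue of Proposition 3.1 is false. Let

$$X=\begin{bmatrix}1&0&2&2\\0&1&2&2\\2&2&2&2\\2&2&2&2\end{bmatrix},\qquad Y=\begin{bmatrix}0&1&2&2\\1&0&2&2\\2&2&2&2\\2&2&2&2\end{bmatrix},$$

and update both using the same submatrix and the same uniform variable $U$. Of the 36 submatrices, one contains all four discrepancies and decreases the squared distance by 4. Sixteen contain exactly one discrepancy, and each increases the squared distance by $\frac13$ in expectation. The others leave it unchanged. The expected squared distance therefore rises from 4 to $4+\frac1{27}$.

This example concerns one coupling only, and does not show that the chain is slow. Our method leaves open whether the $2\times2$ heat-bath chain has relaxation time $O(m^2n^2)$ for all margins, as it does for 0-1 tables [8]. We also do not know whether the factor 4 in Theorem 4.1 can be replaced by 1.
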